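# From Soft to Hard QoS: The Approximation Threshold of Admission Control under Bounded SNR Margins

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the SIR targets of a wireless network are infeasible, one wants to switch off a set of users of least weight so that all others meet their targets within their power limits. Consider $K$ users with linear interference and an arbitrary, known gain matrix, and let $\Lambda\ge2$ bound the ratio of each user's peak SNR to its SIR target. We give a centralized randomized algorithm with expected polynomial running time and approximation ratio $\ln K+O(\sqrt{\ln K\ln\Lambda}+\ln\Lambda)$. Neither the targets nor the power limits are relaxed. Achieving $(1-\epsilon)\ln K$ is NP-hard already for $\Lambda=2$, so the leading constant is sharp whenever $\Lambda=K^{o(1)}$. The main tool converts reduced (soft) SIR targets into hard admission decisions without increasing any user's expected power.**

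## I. Introduction

Power control with hard QoS (Quality of Service) support has no solution when the signal-to-interference ratio (SIR) targets are infeasible. Stańczak, Feistel, Boche and Wiczanowski [1] discuss two responses. Admission control switches some users off, but is difficult to carry out efficiently. Soft QoS support, which they favor, keeps every user and tolerates shortfalls.

A soft solution alone may leave many users unsatisfied. The scheme of [1, Sec. IV-A] approaches max-min SIR balancing, which, for an irreducible gain matrix, gives all users the same fraction of their targets [2]. Under overload everybody then misses the target, even if one removal would have sufficed.

This paper shows that suitably chosen soft targets lead to good admission decisions. With $K$ and $\Lambda$ as in the abstract, and for linear interference with arbitrary gains, we prove the following.

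(a) The least weight of users that must be removed can be approximated within $\ln K+O(\sqrt{\ln K\ln\Lambda}+\ln\Lambda)$ in expected polynomial time. All remaining users meet their targets and power limits. This is the main result (Theorem 2).

(b) The factor $(1-\epsilon)\ln K$ is NP-hard to achieve, even for unit weights and $\Lambda=2$ (Proposition 4).

(c) Given positive outage probabilities that some unknown time-sharing policy achieves, we can achieve them for all users simultaneously up to the factor in (a). If the power limits apply to average powers and may be exceeded by a factor $1+\eta$, where $0<\eta\le1$, the loss is $O(\eta^{-1}\ln\Lambda)$, independently of $K$ (Theorem 1).

The algorithms are centralized and use the gain matrix. Section II contains the model and earlier work. Section III shows how to choose and round soft targets. Section IV enforces the peak power limits and proves (a) and (b).

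## II. System Model, Assumptions and Definitions

Let $\mathcal K=\{1,\dots,K\}$, $K\ge2$, be the set of users. The gain from transmitter $l$ to receiver $k$ is $V_{kl}\ge0$, with $V_{kk}>0$. User $k$ has noise variance $\sigma_k^2>0$ and SIR target $\gamma_k>0$. We measure its power $p_k$ in units of $u_k=\gamma_k\sigma_k^2/V_{kk}$, the power it would need if it were alone. Our assumptions are as follows.

(A.1) Interference is linear, so that
$$\frac{\mathrm{SIR}_k(\mathbf p)}{\gamma_k}=\frac{p_k}{(\mathbf{Ap})_k+1},$$
where $A_{kl}=V_{kl}u_l/\sigma_k^2$ for $k\ne l$ and $A_{kk}=0$.

(A.2) The power limits are $p_k\le P_k$ with $P_k\ge1$. We put $\Lambda:=\max\{2,P_1,\dots,P_K\}$.

(A.3) $\mathbf A$ and $\mathbf P$ are rational, and each user has a positive integer weight $w_k$.

Thus $P_k$ is the *SNR margin* of user $k$, its peak SNR divided by its target. A user with $P_k<1$ could never be served, so (A.2) loses no generality. No symmetry, irreducibility or geometry is assumed. "Polynomial" refers to the binary length of the input.

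We write $\mathbf c(X)=\sum_{k\in X}c_k$, $Y+v=Y\cup\{v\}$ and $Y-v=Y\setminus\{v\}$. Vector inequalities are componentwise.

*Definition 1:* A set $X\subseteq\mathcal K$ is a *removal set* if, with the users in $X$ silent, all other users can meet their targets within their power limits.

A *walk* is a sequence $W=(v_0,\dots,v_n)$ of users, with $n\ge0$. It has $n+1$ *visits* and *gain* $A(W)=\prod_{i=1}^nA_{v_{i-1}v_i}$. Let $p_k(X)\in[0,\infty]$ be the total gain of the walks that start at $k$ and avoid $X$. In particular, $p_k(X)=0$ for $k\in X$, and $p_k(X)$ is nonincreasing in $X$.

*Observation 1:* If $\mathbf p(X)$ is finite, it is the least power vector under which all users outside $X$ meet their targets. Moreover, $X$ is a removal set iff $\mathbf p(X)\le\mathbf P$.

*Proof:* Let $\mathbf A_S$ be the principal submatrix on $S=\mathcal K\setminus X$. On $S$ we have $\mathbf p(X)=\sum_n\mathbf A_S^n\mathbf 1$. Every nonnegative solution of $\mathbf p\ge\mathbf A_S\mathbf p+\mathbf 1$ dominates the partial sums. The series, if finite, is a solution with equality. ■

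*Definition 2:* A vector $\mathbf x\in[0,1]^K$ is *achievable* if some random removal set $X$ has $\Pr(k\in X)\le x_k$ for all $k$. A *certificate against* $\mathbf x$ is a vector $\mathbf c\ge0$ such that $\mathbf c^T\mathbf x<1$ and $\mathbf c(X)\ge1$ for every removal set $X$.

Taking expectations shows that there is no certificate against an achievable vector.

### A. The admission control problem

The problem under consideration is
$$\mathrm{OPT}:=\min\{\mathbf w(X):\ \mathbf p(X)\le\mathbf P\}.\tag{1}$$
It goes back to Zander's stepwise removal algorithm [3]. Andersin, Rosberg and Zander [4] included noise and power limits and proved NP-hardness. Later methods remove users one at a time, guided by linear programs [5], [6] or by $\ell_q$ minimization [7]. Decentralized schemes [8], [9] aim at protecting active links. To our knowledge, no polylogarithmic approximation ratio was known for (1) with arbitrary gains, even for bounded $\Lambda$.

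Approximation guarantees exist for neighboring problems. Maximizing the number of *admitted* users contains the independent set problem. It has constant-factor approximations for geometric gains [10], and for fixed powers when clearly more than half of the users can be served [11]. Closest to our approach, Saha et al. [12] reduce the spectral radius of an undirected graph by hitting closed walks. They obtain a logarithmic ratio, but may exceed the prescribed radius by a factor $1+\epsilon$. Problem (1) is nonsymmetric, has $K$ power constraints, and allows no violation.

We use several known ideas. Our rounding step resembles sequential sampling of determinantal processes [13] and the rank-one resolvent updates of [14]. The inequalities in Section IV-A are Wolsey's submodular cover inequalities [15]. We analyze them by a continuous-time argument as in [16], together with an identity of Margulis–Russo type. The use of a failed rounding attempt to separate a point in the ellipsoid method is taken from [17].

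## III. Soft QoS Support

### A. Rounding soft targets

Given $\boldsymbol\theta\in[0,1]^K$, reduce the target of user $k$ to $(1-\theta_k)\gamma_k$. Give each visit to a user $v$ the factor $1-\theta_v$, and put
$$C_{kl}:=\sum_{W\text{ from }k\text{ to }l}A(W)\prod_{i=0}^n(1-\theta_{v_i}),\qquad \mathbf q(\boldsymbol\theta):=\mathbf{C1}.$$
We call $\boldsymbol\theta$ *stable* if $\mathbf q(\boldsymbol\theta)$ is finite. As in Observation 1, $\mathbf q(\boldsymbol\theta)$ is then the least power vector for the reduced targets. Every power allocation, including those of [1], gives a stable vector through $\theta_k=\max\{0,1-\mathrm{SIR}_k/\gamma_k\}$.

*Definition 3:* For stable $\boldsymbol\theta$, the *outage index* of user $v$ is
$$\tau_v:=\theta_vG_v,\qquad G_v:=1+(\mathbf{CA})_{vv}.$$

Here $G_v$ sums over all closed walks at $v$, including the trivial one, with a factor for every visit except the last. Hence $G_v$ cannot decrease when $\boldsymbol\theta$ decreases. If $\theta_v\in\{0,1\}$, then $\tau_v=\theta_v$.

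Fix an integer $j\ge1$. The *rounding of order $j$* treats the users with $0<\theta_v<1$ one after another. User $v$ computes its current index $\tau_v$. It sets $\theta_v=0$ with probability $\max\{0,1-\tau_v\}^j$, and sets $\theta_v=1$ otherwise. The output is $X=\{v:\theta_v=1\}$.

*Proposition 1:* If $\boldsymbol\theta$ is stable, then $\mathbf p(X)$ is finite in every outcome, and for all $k$,
$$\Pr(k\in X)\le j\,\tau_k(\boldsymbol\theta),\qquad \mathbb E\big[p_k(X)^j\big]\le q_k(\boldsymbol\theta)^j .$$

*Proof:* Consider the step for user $v$, and let $a=1-\theta_v\in(0,1)$. Let $r$ be the sum over nontrivial closed walks at $v$ with no intermediate visit to $v$, with factors for the intermediate visits only. Splitting walks at their visits to $v$ gives
$$C_{kl}=C^0_{kl}+h\,\alpha_k\beta_l,\qquad h=\sum_{i\ge1}a^ir^{i-1}.\tag{2}$$
Here $C^0_{kl}$ collects the walks avoiding $v$. The sums $\alpha_k$ and $\beta_l$ collect the pieces up to the first and from the last visit to $v$, without factors for $v$. These quantities and $r$ are finite and do not depend on $\theta_v$.

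Stability gives $ar<1$. Therefore $h=a/(1-ar)$, $G_v=1/(1-ar)$, and
$$1-\tau_v=h(1-r).\tag{3}$$
Setting $\theta_v=1$ changes $h$ to $h'=0$. The choice $\theta_v=0$ occurs only if $\tau_v<1$. In that case (3) gives $r<1$, and $h$ changes to
$$h'=\frac1{1-r}=\frac h{1-\tau_v}.$$
So stability is preserved, and $\mathbb E[(h')^j]\le h^j$.

By (2), each $q_k$, and each $\tau_u$ with $u\ne v$, has the form $f_0+f_1h$ with $f_0,f_1\ge0$ independent of $\theta_v$. Minkowski's inequality gives
$$\big(\mathbb E[(f_0+f_1h')^j]\big)^{1/j}\le f_0+f_1h .$$
Thus $q_k^j$ is a supermartingale, and its final value is $p_k(X)^j$. Also, $\tau_u$ is a supermartingale until $u$ is treated. At that moment $u$ is removed with probability at most $j$ times its current index. For users that start with $\theta_u\in\{0,1\}$, the bound on $\Pr(u\in X)$ is immediate. ■

The number $r$ has a physical meaning. It is the increase in the interference at receiver $v$ per unit of $v$'s own power, once the others have readjusted to their current targets. The decision of user $v$ depends on the network only through $r$.

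### B. Marked walks

It remains to find soft targets with small outage indices. In this subsection we fix $U\subseteq\mathcal K$ and delete all other users. Walks, $\mathbf q$, $G_v$ and $\tau_v$ refer to the subnetwork $U$.

A *marked walk* is a walk with some of its visits marked. Its *weight* is $A(W)$ times a factor $\theta_v$ for each marked visit to $v$ and a factor $1-\theta_v$ for each unmarked one. Equivalently, visits are marked independently at random, so the weights of all markings of $W$ sum to $A(W)$.

Let $Z_k(n)$ be the total weight of the marked walks from $k$ with at most $n$ marks. Let $Z_k^v(n)$ be the part contributed by walks that visit $v$. Note that $Z_k(0)=q_k$. We put
$$m:=5\lceil\log_2(2\Lambda)\rceil,$$
so that $(2\Lambda)^{1/m}\le7/6$ and $2^m\ge16\Lambda$.

*Lemma 1:* Let $\boldsymbol\theta$ be stable, $k\in U$ and $n\ge0$.

(i) For every $X\subseteq\mathcal K$, we have $Z_k(n)\le p_k(X)+\sum_{v\in X\cap U}Z_k^v(n)$, with $p_k(X)$ taken in the full network.

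(ii) $\sum_{v\in U}\tau_vZ_k^v(n)\le(n+1)Z_k(n+1)$.

(iii) Suppose that $Z_l(m+1)\le2\Lambda$ for all $l\in U$, and let $\boldsymbol\theta/2\le\boldsymbol\theta'\le\boldsymbol\theta$. Then the sums belonging to $\boldsymbol\theta'$ satisfy $Z'_k(n)\le16\Lambda\,2^n$.

*Proof:* (i) The walks avoiding $X$ contribute at most $p_k(X)$. Every other walk visits some $v\in X\cap U$.

(ii) Take a marked walk counted in $Z_k^v(n)$ and distinguish its first visit to $v$. Insert a closed walk at $v$ just before this visit, identifying the last visit of the closed walk with the distinguished one. Leave the new visits unmarked.

The result has at most $n$ marks and a distinguished visit to $v$. The construction is injective, since the inserted part runs from the first visit to $v$ to the distinguished one. Weights multiply, and the insertions have total weight $G_v$. Hence
$$G_vZ_k^v(n)\le\sum_{W\text{ from }k}A(W)\sum_{i:\,v_i=v}\Pr(\text{at most $n$ visits other than $i$ are marked}).$$
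Multiplying the last probability by $\theta_v$ gives the probability that visit $i$ is marked and that there are at most $n+1$ marks in all. After summing over $v$, each marked walk with at most $n+1$ marks is counted once per mark. This proves (ii).

(iii) Let $i\ge1$. Cut a walk with at most $i+m$ marks at its $i$th marked visit, or at its end if it has fewer than $i$ marks. The first piece keeps the factor of that visit and has at most $i$ marks. The second piece starts at some user $l$, has no factor for its initial visit, and has at most $m$ marks afterwards.

Such second pieces have total weight at most $Z_l(m+1)$, because the two markings of an initial visit have factors summing to one. So $Z_k(i+m)\le2\Lambda Z_k(i)$. Together with $Z_k(m)\le2\Lambda$, this gives
$$Z_k(i)\le(2\Lambda)^{1+\lfloor i/m\rfloor}\le2\Lambda(7/6)^i\qquad(i\ge0).$$

If every mark receives an additional factor $t\in[0,1]$, the marked walks from $k$ have total weight $q_k((1-t)\boldsymbol\theta)$. Apply this to $\boldsymbol\theta'$ with $t=1/2$ and to $\boldsymbol\theta$ with $t=3/4$:
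$$2^{-n}Z'_k(n)\le q_k(\boldsymbol\theta'/2)\le q_k(\boldsymbol\theta/4)\le\sum_{i\ge0}(3/4)^i\,2\Lambda(7/6)^i=16\Lambda .\qquad■$$

### C. Choice of the soft targets

Let $\mathbf x\in(0,1]^K$ and $\eta\in(0,1]$ be rational, and put
$$T:=16(3m+2)/\eta=O(\eta^{-1}\ln\Lambda).$$
The following algorithm starts with all targets at zero and raises them gradually.

**Algorithm 1** (Soft targets for an outage vector $\mathbf x$)

1. Set $\boldsymbol\theta=\mathbf 1$ and $U=\{v:Tx_v<1\}$.
2. For all $k\in U$ and $m+1\le n\le3m+1$, test whether
$$Z_k(n)-P_k\le\sum_{v\in U}x_vZ_k^v(n).\tag{4}$$
 If a test fails, return $\mathbf c$ with $c_v=Z_k^v(n)/(Z_k(n)-P_k)$ on $U$ and $c_v=0$ elsewhere.
3. If $\tau_v>Tx_v$ for some $v\in U$, halve $\theta_v$ for one such $v$ and go to Step 2. Otherwise return $\boldsymbol\theta$.

*Proposition 2:* Algorithm 1 runs in polynomial time. It returns either a certificate against $\mathbf x$ or a stable $\boldsymbol\theta$ with
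$$\boldsymbol\tau(\boldsymbol\theta)\le T\mathbf x,\qquad\mathbf q(\boldsymbol\theta)\le(1+\eta)\mathbf P .\tag{5}$$
The length of a certificate is polynomial in the length of $(\mathbf A,\mathbf P)$ and in $\log(1/\min_vx_v)$.

*Proof:* Users outside $U$ keep $\theta_v=1$. They satisfy $\tau_v=1\le Tx_v$ and $q_v=0$, and they do not affect $\mathbf q$ or $\boldsymbol\tau$ on $U$. We prove three claims by induction over the executions of Step 2:

- all $Z_k(n)$ are finite;
- $\tau_v\ge Tx_v/2$ on $U$;
- if all tests succeed, then
$$Z_k(m+1)\le(1+\eta)P_k\le2\Lambda\qquad(k\in U).\tag{6}$$

Initially every visit is marked, so the sums are finite and $\tau_v=1>Tx_v$ on $U$. A walk contributing to $Z_k(m+1)$ has at most $m+1$ visits. Since $x_v<1/T$, (4) gives
$$Z_k(m+1)-P_k\le\frac{m+1}{T}Z_k(m+1)\le\frac\eta2Z_k(m+1),$$
which implies (6).

Now suppose that $\theta_v$ has just been halved. By (6) for the previous vector and Lemma 1(iii),
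$$Z_k(n)\le16\Lambda\,2^n\qquad(k\in U,\ n\ge0).\tag{7}$$
No $G_u$ has decreased, and $\tau_v$ exceeded $Tx_v$ before the halving. So $\boldsymbol\tau\ge T\mathbf x/2$ still holds on $U$.

Assume that all tests succeed but $Z_k(m+1)>(1+\eta)P_k$ for some $k$. For $m+1\le n\le3m+1$, (4) and Lemma 1(ii) give
$$\frac\eta2Z_k(n)\le Z_k(n)-P_k\le\frac2T\sum_{v\in U}\tau_vZ_k^v(n)\le\frac{2(3m+2)}TZ_k(n+1)=\frac\eta8Z_k(n+1).$$
The sequence therefore grows by a factor of at least 4 in each of $2m+1$ steps. Since $Z_k(m+1)>1$,
$$Z_k(3m+2)>4^{2m+1}=2^m\,2^{3m+2}\ge16\Lambda\,2^{3m+2}.$$
This contradicts (7) and completes the induction.

A returned $\boldsymbol\theta$ satisfies (5) by the stopping rule and (6). A returned $\mathbf c$ is a certificate by Lemma 1(i).

In Step 3 we have $G_v\le Z_v(1)\le2\Lambda$. So $\theta_v$ is halved only while $\theta_v>Tx_v/(2\Lambda)$, which happens at most $\log_2(\Lambda/x_v)$ times. With $\boldsymbol\Theta=\operatorname{diag}(\boldsymbol\theta)$ and all matrices restricted to $U$, conditioning on the first visit gives
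$$\mathbf Z(n)=(\mathbf I-\boldsymbol\Theta)(\mathbf{AZ}(n)+\mathbf 1)+\boldsymbol\Theta(\mathbf{AZ}(n-1)+\mathbf 1),$$
where the last term is omitted for $n=0$. The system matrix $\mathbf I-(\mathbf I-\boldsymbol\Theta)\mathbf A$ has the inverse $\mathbf I+\mathbf{CA}$. Finally, $Z_k^v(n)$ is the difference between the values of $Z_k(n)$ for $U$ and for $U-v$, the latter being zero if $k=v$. All quantities are thus obtained by exact linear algebra from $\mathbf A$, $\mathbf P$, $U$ and the dyadic vector $\boldsymbol\theta$. This gives the bounds on time and length. ■

*Theorem 1 (average power limits):* Assume (A.1)–(A.3), and let $\mathbf x\in(0,1]^K$ and $\eta\in(0,1]$ be rational. Suppose that some random set $X^*$ satisfies $\Pr(k\in X^*)\le x_k$ and $\mathbb E\,p_k(X^*)\le P_k$ for all $k$. From $\mathbf A,\mathbf P,\mathbf x,\eta$ alone, one can sample in expected polynomial time a set $X$ such that $\mathbf p(X)$ is always finite and
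$$\Pr(k\in X)\le Tx_k,\qquad\mathbb E\,p_k(X)\le(1+\eta)P_k\qquad(k\in\mathcal K).$$

*Proof:* Averaging Lemma 1(i) over $X^*$ shows that no test (4) fails. Apply the rounding of order 1 to the output of Algorithm 1. ■

## IV. Hard QoS Support under Peak Power Limits

### A. Restoring the power limits

After rounding, all powers are finite, but some may exceed their limits. Define the excess
$$d_k(Y):=\max\{0,p_k(Y)-P_k\}.$$
Standard covering arguments make the excess decay geometrically. We need it to vanish, at a cost that does not depend on the precision of the data. Part (ii) of the next lemma makes this possible.

*Lemma 2:* Let $\mathbf p(Y_0)\le B\mathbf 1$ and $Y\supseteq Y_0$, and suppose that $d_k(Y)>0$.

(i) Every removal set $X$ satisfies $d_k(Y)\le\sum_{v\in X}\big(d_k(Y)-d_k(Y+v)\big)$.

(ii) $d_k(Y_0)\le d_k(Y)+B\sum_{v\in Y\setminus Y_0}\big(d_k(Y-v)-d_k(Y)\big)$.

*Proof:* (i) A union bound over walks gives
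$$\sum_{v\in X}\big(p_k(Y)-p_k(Y+v)\big)\ge p_k(Y)-p_k(Y\cup X)\ge d_k(Y).$$
Truncating each summand at $d_k(Y)$ preserves this lower bound and turns the summand into $d_k(Y)-d_k(Y+v)$.

(ii) For $v\in Y\setminus Y_0$, let $H_v$ be the total gain of the walks from $k$ to $v$ whose only visit to $Y$ is the last one. Splitting at the first visit to $Y$ gives
$$p_k(Y_0)-p_k(Y)=\sum_vH_v\,p_v(Y_0)\le B\sum_vH_v .$$
The walks counted in $H_v$ avoid $Y-v$ but not $Y$, so $H_v\le p_k(Y-v)-p_k(Y)$. All values of $p_k$ involved exceed $P_k$, so their differences equal those of $d_k$. ■

Say that $Y\supseteq Y_0$ *passes* if
$$d_k(Y)\le\sum_vx_v\big(d_k(Y)-d_k(Y+v)\big)\qquad\text{for all }k.\tag{8}$$
If (8) fails for $k$, then $c_v=(d_k(Y)-d_k(Y+v))/d_k(Y)$ is a certificate against $\mathbf x$ by Lemma 2(i). Its length is polynomial in that of $(\mathbf A,\mathbf P)$.

Let $L\ge1$ be an integer, and suppose that $Y_0$ contains every $v$ with $Lx_v\ge1$. The *completion step* adds each $v\notin Y_0$ independently with probability $Lx_v$, in uniformly random order. For every set $Y$ in the resulting chain, including $Y_0$, it tests $Y$ and all $Y-v$ with $v\notin Y_0$. This amounts to $O(K^2)$ sets.

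*Proposition 3:* Suppose that $\mathbf p(Y_0)\le B\mathbf 1$. The probability that all tested sets pass and the final set is not a removal set is at most $K(1+BL)e^{1-L}$.

*Proof:* Give each $v\notin Y_0$ an independent arrival time, uniform on $[0,1/x_v]$. Let $Y_t$ consist of $Y_0$ and the users that have arrived by time $t$. Then $(Y_t)_{0\le t\le L}$ runs through a chain with the distribution just described.

Let $E(t)$ be the event that $Y_{t'}$ passes for all $t'\le t$, and let $E_v(t)$ be the same event for the sets $Y_{t'}-v$. Fix $k$ with $d_k(Y_0)>0$, since other users cannot violate their limits. Put
$$M(t)=d_k(Y_t)\,\mathbb 1_{E(t)},\qquad\Delta_v(t)=\big(d_k(Y_t-v)-d_k(Y_t+v)\big)\mathbb 1_{E_v(t)},$$
$$F(t)=\mathbb E\,M(t),\qquad D(t)=\sum_{v\notin Y_0}x_v\,\mathbb E\,\Delta_v(t).$$
The process $\Delta_v$ is nonnegative and independent of the arrival time of $v$.

The process $M$ is nonincreasing. Almost surely, if $v$ arrives at time $t$, then $M$ drops by at least $\Delta_v(t)$. The arrival time has density $x_v$ on $[0,L]$, so
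$$F(t_1)-F(t_2)\ge\int_{t_1}^{t_2}D(t)\,dt\qquad(0\le t_1\le t_2\le L).\tag{9}$$
On $E(t)$, the event $E_v(t)$ holds for each $v\notin Y_t$. Hence (8) gives $M(t)\le\sum_vx_v\Delta_v(t)$, and so $F(t)\le D(t)$. By (9), $F(t_1)\ge(1+t_2-t_1)F(t_2)$. Iterating over short intervals yields
$$F(t)\le e^{-t}d_k(Y_0).\tag{10}$$

Let $\pi$ be the probability that all tested sets pass and $d_k(Y_L)>0$. On this event, Lemma 2(ii) applies to every $Y_t$ and gives
$$d_k(Y_0)\le M(t)+B\sum_{v\notin Y_0}\mathbb 1_{\{v\in Y_t\}}\Delta_v(t).$$
The right side is always nonnegative. Taking expectations, and using independence and $\Pr(v\in Y_t)=tx_v$, we get
$$\pi\,d_k(Y_0)\le F(t)+BtD(t)\le(1+BL)D(t).$$
Integrate over $[L-1,L]$. By (9) and (10), $\pi\le(1+BL)e^{1-L}$. A union bound over $k$ completes the proof. ■

### B. The main result

From now on let $\eta=1$, so that $512\le T=O(\ln\Lambda)$. Let $j$ be the least positive integer with $j^2T\ge4\ln K$, and put
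$$s:=jT,\qquad L:=\lceil\ln K\rceil+2s,\qquad R:=L+s+1 .$$
Then $512\le s\le T+2\sqrt{T\ln K}$ and $\ln K\le js/4\le s^2/4$. Consequently $R\le s^2$, and both $R$ and $(1+1/K)R$ are
$$\ln K+O\big(\sqrt{\ln K\ln\Lambda}+\ln\Lambda\big),$$
with an absolute implied constant.

*Theorem 2 (peak power limits):* Assume (A.1)–(A.3).

(i) There is a randomized algorithm with expected polynomial running time that always returns a removal set $X$ with $\mathbf w(X)\le(1+1/K)R\cdot\mathrm{OPT}$.

(ii) Given a rational achievable $\mathbf x\in(0,1]^K$, one can sample in expected polynomial time a removal set $X$ with $\Pr(k\in X)\le Rx_k$ for all $k$.

*Proof:* Given a rational $\mathbf x\in(0,1]^K$, run Algorithm 1. If it returns $\boldsymbol\theta$, a *trial* consists of two steps:

1. Apply the rounding of order $j$ to $\boldsymbol\theta$, obtaining $X_1$.
2. Apply the completion step to $Y_0=X_1\cup\{v:Lx_v\ge1\}$, obtaining $X$.

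By Proposition 1 and (5),
$$\Pr(v\in X)\le jTx_v+Lx_v=(R-1)x_v .\tag{11}$$
Also $\mathbb E[p_k(X_1)^j]\le(2\Lambda)^j\le e^{js/2}$. By Markov's inequality, the probability that some $p_k(Y_0)$ exceeds $B:=e^s$ is at most $Ke^{-js/2}\le e^{-s/4}$. For this $B$, the bound of Proposition 3 is at most $3s^2e^{-s}$. Therefore
$$\Pr(\text{no certificate is found and $X$ is not a removal set})\le e^{-s/4}+3s^2e^{-s}\le\frac1{2s^2}.\tag{12}$$

(ii) No certificate exists against an achievable $\mathbf x$. Repeat the trial until $X$ is a removal set. By (12), each trial succeeds with probability at least $1-1/R$. Dividing (11) by this probability gives the claim.

(i) For any $\mathbf x$ on which Algorithm 1 returns $\boldsymbol\theta$, (11) shows that $\mathbf w(X)\le R\,\mathbf w^T\mathbf x$ with probability at least $1/R\ge1/s^2$. By (12), an expected number of at most $2s^2$ trials produces either a certificate or a removal set of weight at most $R\,\mathbf w^T\mathbf x$. We thus have an oracle that gives one of these two answers for every $\mathbf x$.

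We use the following property of the ellipsoid method [18, Ch. 6]. Suppose that each query point in $\mathbb Q^K$ is answered by a violated linear inequality whose length is at most a known bound $\varphi$. Then the method stops in time polynomial in $K$ and $\varphi$, and the inequalities it received have no common solution.

If $\emptyset$ is a removal set, return it. Otherwise $\mathrm{OPT}\ge1$. Put $\delta=1/(K\mathbf w(\mathcal K))$. For an integer $0\le b\le\mathbf w(\mathcal K)$, let
$$Q_b=\{\mathbf x\in[\delta,1]^K:\ \mathbf w^T\mathbf x\le b+1/K\}.$$
Run the ellipsoid method. Answer a query outside $Q_b$ by a violated constraint of $Q_b$. For a query inside $Q_b$, call the oracle. Stop if it returns a removal set, and otherwise answer with $\mathbf c^T\mathbf x\ge1$. Since $\mathbf x\ge\delta\mathbf 1$, all certificates have length bounded by a fixed polynomial in the input length.

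Suppose that $b\ge\mathrm{OPT}$. Take the indicator vector of an optimal removal set and raise its zero entries to $\delta$. This point lies in $Q_b$ and satisfies every certificate inequality, so the run must stop with a removal set. Hence each run either returns a removal set of weight at most $R(b+1/K)$ or proves that $b<\mathrm{OPT}$.

Bisect on $b$, starting from $0<\mathrm{OPT}$ and from $b=\mathbf w(\mathcal K)$ with the removal set $\mathcal K$. This ends with a successful $b$ such that $b-1<\mathrm{OPT}$. As OPT is an integer, the corresponding set has weight at most $R(\mathrm{OPT}+1/K)\le(1+1/K)R\cdot\mathrm{OPT}$. ■

### C. A matching lower bound

For every $\epsilon>0$, set cover is NP-hard to approximate within $(1-\epsilon)\ln N$, where $N$ is the size of the instance, counted as the number of elements plus the number of sets [19], [20].

*Proposition 4:* For every $\epsilon>0$, it is NP-hard to approximate (1) within $(1-\epsilon)\ln K$, even if $w_k=1$ and $P_k=2$ for all $k$.

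*Proof:* Introduce one user for each set and one for each element, so that $K=N$. If element $i$ lies in $f_i\ge1$ sets, put $A_{iS}=1/(f_i-\frac12)$ for each set $S$ containing it. All other entries of $\mathbf A$ are zero.

An active set user needs power 1. An active element user $i$ with $f$ of its sets active needs power $1+f/(f_i-\frac12)$, which is at most 2 iff $f<f_i$. Hence every cover is a removal set. Conversely, replacing each element user in a removal set by one set containing it gives a cover that is no larger. ■

Unless $\mathrm{NP}=\mathrm{ZPP}$, the ratio in Theorem 2(i) is therefore optimal up to a factor $1+o(1)$ when $\Lambda=K^{o(1)}$. It is optimal up to a constant factor when $\Lambda=K^{O(1)}$.

### D. Other constraints

*Observation 2:* Theorem 2(i) remains valid if some users may not be removed, provided that they can be served together when all others are silent. It also remains valid, with $K+J$ in place of $K$, under $J$ further constraints $\mathbf g^T\mathbf p\le1$ with rational $\mathbf g\ge0$.

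*Proof:* Give each protected user a weight greater than $2R$ times the total weight of the unprotected users. The algorithm then removes no protected user. Represent each further constraint by a protected user with row $\mathbf g^T$, a zero column and power limit 2. ■

This covers sum power limits and interference limits at primary receivers. It also yields a result for the classical model without power limits, in which a set $S$ can be served iff the spectral radius satisfies $\rho(\mathbf A_S)<1$.

*Proposition 5:* Suppose that there are no power limits and that $A_{kl}A_{lk}\ge1/\Gamma$ for all $k\ne l$, where $\Gamma\ge2$. Then Theorem 2(i) holds with $\Gamma$ in place of $\Lambda$.

*Proof:* An optimal solution serves at least one user $o$, and we try every choice. For $o\notin S$, the M-matrix criterion says that $\rho(\mathbf A_{S+o})<1$ iff
$$\rho(\mathbf A_S)<1\quad\text{and}\quad1-\mathbf A_{oS}(\mathbf I-\mathbf A_S)^{-1}\mathbf A_{So}>0 .$$
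The last expression is a quotient of two minors of $\mathbf I-\mathbf A$. When positive, it is therefore at least a computable $\zeta\in(0,1)$ of polynomial length. So the condition is equivalent to the existence of $\mathbf p\ge0$ with
$$\mathbf p\ge\mathbf A_S\mathbf p+\mathbf A_{So},\qquad\mathbf A_{oS}\,\mathbf p\le1-\zeta .$$
This describes a network of $K-1$ users with noise terms $A_{ko}>0$ and one further constraint. That constraint implies $p_k\le1/A_{ok}$, so the SNR margins can be taken to be $1/(A_{ok}A_{ko})\le\Gamma$. Remove the users with margin below 1, as every solution serving $o$ must, and apply Observation 2. ■

## V. Conclusions

For linear interference with arbitrary gains and subpolynomial SNR margins, admission control has the same approximation threshold as set cover, namely $\ln K$. Soft QoS handles the feedback among transmit powers: reduced targets can be chosen and rounded at a loss of $O(\ln\Lambda)$, with average powers at most twice their limits. The dependence on $K$ enters only when every peak limit is enforced.

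The results concern worst-case complexity. The constants are large, and we make no claim about practical performance. Two questions remain open. The first is whether the soft targets can be found in a distributed manner, for instance with the adjoint network used in [1]. The second is how much dependence on $\Lambda$ is necessary. For $0/1$ matrices and $P_k=2^K$, problem (1) is the directed feedback vertex set problem, so a ratio of $O(\ln K)$ for all $\Lambda$ would improve on the classical $O(\ln K\ln\ln K)$ bound for that problem [21].

## References

[1] S. Stańczak, A. Feistel, H. Boche, and M. Wiczanowski, "Towards efficient and fair resource allocation in wireless networks," in *Proc. WiOpt*, 2008.

[2] S. Stańczak, M. Kaliszan, and N. Bambos, "A characterization of max-min SIR-balanced power allocation with applications," *Wireless Networks*, vol. 16, 2010.

[3] J. Zander, "Performance of optimum transmitter power control in cellular radio systems," *IEEE Trans. Veh. Technol.*, vol. 41, 1992.

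[4] M. Andersin, Z. Rosberg, and J. Zander, "Gradual removals in cellular PCS with constrained power control and noise," *Wireless Networks*, vol. 2, 1996.

[5] I. Mitliagkas, N. D. Sidiropoulos, and A. Swami, "Joint power and admission control for ad-hoc and cognitive underlay networks: Convex approximation and distributed implementation," *IEEE Trans. Wireless Commun.*, vol. 10, 2011.

[6] Y.-F. Liu, Y.-H. Dai, and Z.-Q. Luo, "Joint power and admission control via linear programming deflation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[7] Y.-F. Liu, Y.-H. Dai, and S. Ma, "Joint power and admission control: Non-convex $L_q$ approximation and an effective polynomial time deflation approach," arXiv:1311.3045.

[8] N. Bambos, S. Chen, and G. Pottie, "Channel access algorithms with active link protection for wireless communication networks with power control," *IEEE/ACM Trans. Networking*, vol. 8, 2000.

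[9] S. Stańczak, M. Kaliszan, and N. Bambos, "Decentralized admission control for power-controlled wireless links," arXiv:0907.2896.

[10] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," in *Proc. SODA*, 2011.

[11] M. M. Halldórsson and P. Mitra, "Wireless capacity with arbitrary gain matrix," arXiv:1108.1055.

[12] S. Saha, A. Adiga, B. A. Prakash, and A. K. S. Vullikanti, "Approximation algorithms for reducing the spectral radius to control epidemic spread," arXiv:1501.06614.

[13] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág, "Determinantal processes and independence," *Probability Surveys*, vol. 3, 2006.

[14] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[15] L. A. Wolsey, "An analysis of the greedy algorithm for the submodular set covering problem," *Combinatorica*, vol. 2, 1982.

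[16] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák, "Maximizing a submodular set function subject to a matroid constraint," in *Proc. IPCO*, 2007.

[17] R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips, "Strengthening integrality gaps for capacitated network design and covering problems," in *Proc. SODA*, 2000.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] I. Dinur and D. Steurer, "Analytical approach to parallel repetition," in *Proc. STOC*, 2014.

[20] D. Moshkovitz, "The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover," *Theory of Computing*, vol. 11, 2015.

[21] G. Even, J. Naor, B. Schieber, and M. Sudan, "Approximating minimum feedback sets and multicuts in directed graphs," *Algorithmica*, vol. 20, 1998.
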